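\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.1cm,right=3.1cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Reducing conditional independence to ordinary independence by means of co-sufficient ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized transformation that turns tests of ordinary independence into tests of $Y\ind Z|X$. The control variable $X$ is arbitrary, and the responses may be multivariate, discrete or mixed. Suppose the conditional laws of $Y$ and of $Z$ are approximated by exponential family regressions with $p$ polynomially bounded coefficients, with bounded root mean Kullback--Leibler errors $a$ and $b$. If $\sqrt n\,ab\to0$, then under conditional independence the unordered transformed sample approaches, in total variation, a sample of independent uniform pairs. Every test of independence that ignores the order of the observations therefore keeps its asymptotic level, however large $p$ is. If also $a,b\to0$ and $p=o(n/\log n)$, then, under a moment condition and a continuity condition on the chosen notion of rank, every such test has the same power against root-$n$ alternatives as it would have with the true conditional ranks. Only approximation errors enter the product condition, whereas the usual condition on estimation errors requires $p=o(\sqrt n)$. The product condition cannot be weakened, and the bound on $p$ is optimal up to the logarithm. The construction generalizes both the partial correlation and the partial copula, and answers two questions of Bergsma (2011). We do not give an efficient algorithm for it.
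\end{abstract}

\section{Introduction}\label{intro}

The hypothesis $Y\ind Z|X$ says that the control variable $X$ accounts for all the association between $Y$ and $Z$. It cannot be tested without further assumptions (Shah \& Peters, 2020; see also Sutherland, 2026). Ordinary independence, on the other hand, has a large stock of well understood tests. It is therefore natural to ask when the influence of $X$ can be removed from each response so thoroughly that any of these tests may be applied to what is left.

Two ways of removing it are familiar. The partial correlation replaces the responses by least squares residuals. It tolerates a number of regressors close to the sample size $n$, but it removes only the dependence of the means on $X$ and supports only one statistic. The partial copula of Bergsma (2011) replaces real continuous responses by their conditional ranks
\[
U=F_{Y|X}(Y|X)\qquad\mbox{and}\qquad V=F_{Z|X}(Z|X).
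\]
These are independent of $X$, and independent of each other if $Y\ind Z|X$, so they support every test. Bergsma asked whether the two devices are instances of a more general one that also covers multivariate responses, and how discrete responses should be treated.

The obstacle is that the conditional ranks are unknown. Theorem~1 of Bergsma (2011) asserts that estimation at any polynomial rate can be ignored, but this is not so. Let $X$, $Y$ and $Z$ be independent, with $X$ uniform on $[-1,1]$ and $Y,Z$ uniform on $[0,1]$, and estimate both conditional distribution functions by $y+n^{-\beta}xy(1-y)$. The estimated ranks have covariance $n^{-2\beta}/108$, which ruins the covariance test if $\beta<1/4$. The standard remedy is to require the product of the two estimation errors to be $o(n^{-1/2})$. For models with $p$ parameters and approximation errors $a$ and $b$, this reads
\begin{equation}\label{usual}
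\sqrt n\,\big(a+\sqrt{p/n}\big)\big(b+\sqrt{p/n}\big)\to0 ,
\end{equation}
and it forces $p=o(\sqrt n)$ even when the models are correct.

We show that for exponential family models, and for all tests at once, (\ref{usual}) can be replaced by
\begin{equation}\label{new}
\sqrt n\,ab\to0 .
\end{equation}
The proof has two parts. The first (Theorem~\ref{th1}) concerns arbitrary approximate ranks, computed separately for the two responses. Let $D_1$ and $D_2$ be the Kullback--Leibler divergences of the two vectors of approximate ranks from the uniform law on $[0,1]^n$. If $D_1D_2=o(n)$, then after a small randomization every test is valid, whatever dependence there is within each vector. The second part (Theorem~\ref{th2}) constructs ranks with $D_1\le na^2+n^{-2}$. The model is not fitted. Instead we condition on a finely rounded sufficient statistic and rank each observation given the preceding ones. The rounded statistic carries $O(p\log n)$ bits, and when this is $o(n)$ and $a,b\to0$, no local power is lost.

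Section~\ref{sec-main} contains these results and applies them to generalized linear models, kernel classes, smooth index models and H\"older classes. Section~\ref{sec-sharp} shows that (\ref{new}) is sharp and that the bound on $p$ is sharp up to the logarithm. Limitations and open questions are collected in Section~\ref{sec-rem}.

Independence of $U$ and $V$ does not imply conditional independence, because associations at different values of $X$ may cancel. We therefore allow the transformed sample to retain a slowly growing number of strata of $X$, so that tests for such three-variable interaction are covered too.

The closest recent work falls into three groups. The first studies particular statistics of estimated conditional ranks (Song, 2009; Portier \& Segers, 2018; Petersen \& Hansen, 2021). Multivariate population transforms appear in Patra, Sen and Sz\'ekely (2016) and He, Gao, Zhu and Huang (2025). Randomized transforms for discrete responses are used in arXiv:2612.10837, where the error bound, as in Shah and Peters (2020), is a product of estimation errors. The second group obtains validity for every statistic. It does so when one conditional law is known very accurately (Berrett, Wang, Barber \& Samworth, 2020), when that law follows a parametric model (Huang \& Janson, 2020; Barber \& Janson, 2022), or by permuting within small bins (Kim, Neykov, Balakrishnan \& Wasserman, 2022; Chen, Hore \& Barber, 2026). The bounds for binning are doubly robust, but they exploit at most one derivative in $x$. The third group reaches conditions like (\ref{new}), but only for covariances of linear regression residuals (Cattaneo, Jansson \& Newey, 2018; McClean, Balakrishnan, Kennedy \& Wasserman, 2024). We know of no earlier result that combines (\ref{new}) with validity and full local power for arbitrary tests.

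Several older ideas are used. Applying the transform of Rosenblatt (1952) conditionally on a sufficient statistic is due to O'Reilly and Quesenberry (1973). With discrete responses and continuous covariates the exact statistic typically determines the data, and Barber and Janson (2022) met this difficulty by conditioning on an approximately sufficient one. We also use the coupling of Marton (1986). The principle that inner products of independent vectors of nearly maximal entropy behave like those of uniform vectors comes from communication complexity (Klartag \& Regev, 2011; Chakrabarti \& Regev, 2012). Lemma~\ref{lem1} is an elementary version of it.

\section{A general approach to removing association}\label{sec-main}

We condition on $X_i=x_i$ throughout and assume nothing about the $x_i$. The pairs $(Y_i,Z_i)$, $i\le n$, are independent, take values in fixed standard Borel spaces, and have marginal laws $F_i$ and $G_i$. Conditional independence means that $(Y_i,Z_i)$ has law $F_i\otimes G_i$. The design and all the laws may change with $n$, so our limits are uniform over classes on which the hypotheses hold uniformly. We write $\law(\cdot)$ for a law, $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ for total variation distance, $\KL$ for Kullback--Leibler divergence, and $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms.

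\subsection{Ranks for arbitrary responses}\label{sec-ranks}

A \emph{rank map} is a jointly measurable function $R(\nu,y,\xi)\in[0,1]$ with the following property. If $Y\sim\nu$ and $\xi$ is an independent uniform variable, then $R(\nu,Y,\xi)$ is uniform and $Y$ is almost surely a function of it. The map is \emph{stable} on a set $\cN$ of laws if
\[
\omega(\eta)=\sup\big\{E|R(\nu,Y,\xi)-R(\nu',Y,\xi)|:\ \nu\in\cN,\ \|\nu'-\nu\|\le\eta,\ Y\sim\nu\big\}
\]
tends to zero as $\eta\to0$.

For real responses the usual choice is $R(\nu,y,\xi)=\nu(-\infty,y)+\xi\,\nu\{y\}$. It is stable on the set of all laws, with $\omega(\eta)\le\eta$. Through a Borel embedding in the line it gives a stable rank map on any response space.

Ranks that are uniform on a cube $[0,1]^r$ are included by interleaving binary digits. This coding and its inverse preserve the uniform law and are continuous almost everywhere, so stability and all the conclusions below carry over in both directions. The randomized Rosenblatt transform is stable on the set of all laws, because the distance between the conditional laws of a coordinate under $\nu$ and $\nu'$ has $\nu$-mean at most $2\|\nu-\nu'\|$. Optimal transport ranks (Chernozhukov, Galichon, Hallin \& Henry, 2017), randomized where necessary, are stable on every set of absolutely continuous laws that is compact in total variation. Indeed, if $\nu_j\to\nu$ in total variation and $\nu$ is absolutely continuous, the cyclically monotone couplings with the uniform law converge weakly to that of $\nu$, which is unique and is carried by a graph (McCann, 1995). Hence the ranks converge in probability.

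Fix rank maps $R_1$ and $R_2$. With independent uniform $\xi_i$ and $\zeta_i$, the \emph{true ranks} are
\[
U_i=R_1(F_i,Y_i,\xi_i)\qquad\mbox{and}\qquad V_i=R_2(G_i,Z_i,\zeta_i).
\]
Under conditional independence they are $2n$ independent uniform variables. A \emph{local alternative} is a sequence of laws under which $(U_i,V_i)$ has density $1+n^{-1/2}g_i$, where all the $g_i=g_{n,i}$ lie in one compact subset of $L^2([0,1]^2)$. A Gaussian conditional copula with correlation of order $n^{-1/2}$ is an example. Since the responses are functions of their ranks, the likelihood ratio with respect to the null law with the same margins is
\begin{equation}\label{lr}
\Lambda(U,V)=\prod_{i=1}^n\big(1+n^{-1/2}g_i(U_i,V_i)\big).
\end{equation}

Finally, let the indices be divided into strata according to the $x_i$. We write $[U,V]$ for the list of the unordered samples $\{(U_i,V_i)\}$ in the different strata. With a single stratum, a function of $[U,V]$ is any statistic that does not depend on the order of the observations. The covariance, Kendall's tau, Hoeffding's statistic and their permutation $p$-values are all of this kind.

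\subsection{Using approximate ranks}\label{sec-approx}

Let $\tilde U\in[0,1]^n$ be computed from the $x_i$, the $Y_i$ and auxiliary randomness, which may include the $\xi_i$. Let $\tilde V$ be computed likewise from the $x_i$, the $Z_i$ and independent auxiliary randomness. With $\lambda$ the uniform law on $[0,1]^n$, put
\[
D_1=\KL\big(\law(\tilde U)\,\|\,\lambda\big)\qquad\mbox{and}\qquad
\varepsilon_1=\frac1n\sum_{i=1}^nE|\tilde U_i-U_i| ,
\]
and define $D_2$ and $\varepsilon_2$ from $\tilde V$ in the same way. These four numbers depend only on the margins $F_i$ and $G_i$.

Before a test is applied, the approximate ranks are \emph{reranked}. Choose an integer $k$ with $2\le k\le n^{1/3}$, and suppose that every stratum has at least $n/k$ members.
\begin{enumerate}
\item Cut each stratum into blocks of $k$ indices, leaving fewer than $k$ over. Independently, declare each block active with probability $1-1/k$.
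\item Give every index a fresh pair of independent uniform variables.
\item In each active block, permute the fresh first coordinates so that they are in the same order as the $\tilde U_i$, and the fresh second coordinates so that they are in the same order as the $\tilde V_i$. Ties are broken by index.
\end{enumerate}
Call the result $(\hat U_i,\hat V_i)_{i\le n}$. We use the following conditions.
\begin{description}
\item[A1:] $D_1D_2/n\to0$,
\item[A2:] $D_1/n\to0$ and $D_2/n\to0$,
\item[A3:] $\varepsilon_1\to0$ and $\varepsilon_2\to0$.
\end{description}
No rate is required in A3. Together, A1 and A2 say that $\Delta=(D_1+D_2+D_1D_2)/n$ tends to zero.

\begin{theorem}\label{th1}
{\rm(a)} Under conditional independence, the distance $\|\law[\hat U,\hat V]-\law[U,V]\|$ is at most $\min(D_1,D_2)^{1/2}$. If $D_1$ and $D_2$ are finite, it is also at most
\[
7(k!)^5\Big(\frac{D_1D_2}{n}\Big)^{1/6}.
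\]
Now assume {\rm A1--A3}, and let $k\to\infty$ so slowly that $(k!)^{20}\Delta\to0$.

{\rm(b)} Under conditional independence, and under every local alternative,
\[
\big\|\law[\hat U,\hat V]-\law[U,V]\big\|\to0 .
\]

{\rm(c)} Whatever the joint laws of the $(Y_i,Z_i)$, we have $n^{-1}\sum_iE\big(|\hat U_i-U_i|+|\hat V_i-V_i|\big)\to0$.
\end{theorem}

By (b), every sequence of tests has asymptotically the same level and local power on $[\hat U,\hat V]$ as on $[U,V]$. By (c), the two empirical distributions have the same weak limit under a fixed alternative, so tests based on weakly continuous measures of association remain consistent. The proof uses two lemmas.

\begin{lemma}\label{lem1}
Let $\alpha,\alpha',\beta,\beta'$ be random vectors in $[-1,1]^N$, with $(\alpha,\alpha')$ independent of $(\beta,\beta')$. Suppose that each of $\alpha'$ and $\beta'$ has independent coordinates with mean zero, and that $\KL(\law(\alpha)\|\law(\alpha'))\le D_1$ and $\KL(\law(\beta)\|\law(\beta'))\le D_2$. Then
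\[
E\big(\langle\alpha,\beta\rangle-\langle\alpha',\beta'\rangle\big)^2
\le2E|\alpha-\alpha'|^2+4E|\beta-\beta'|^2+48D_1+64D_1D_2 .
\]
\end{lemma}

\begin{proof}
Write $\Sigma_\alpha=E\alpha\alpha^{\top}$, and similarly for other vectors. Let $\Pi$ be an orthogonal projection of rank $r$ and let $\gamma$ be an independent standard normal vector. By Hoeffding's lemma,
\[
E\exp\big(|\Pi\alpha'|^2/4\big)=E\exp\big(\langle\Pi\gamma,\alpha'\rangle/\sqrt2\big)\le E\exp\big(|\Pi\gamma|^2/4\big)=2^{r/2}.
\]
The inequality $E_Pf\le\KL(P\|Q)+\log E_Qe^f$ now gives $\tr(\Pi\Sigma_\alpha)\le4D_1+2r$. Take for $\Pi$ the projection on the eigenvectors of $\Sigma_\alpha$ with eigenvalue above $2$. Then the positive part $B$ of $\Sigma_\alpha-2I$ satisfies
\[
\Sigma_\alpha\preceq2I+B\qquad\mbox{and}\qquad\tr B\le4D_1 .
\]
In the same way $\Sigma_\beta\preceq(2+4D_2)I$. Hence $\Sigma_{\beta-\beta'}\preceq2\Sigma_\beta+2\Sigma_{\beta'}\preceq(6+8D_2)I$, and by independence
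\[
E\langle\alpha,\beta-\beta'\rangle^2=\tr(\Sigma_\alpha\Sigma_{\beta-\beta'})\le2E|\beta-\beta'|^2+4D_1(6+8D_2).
\]
Also $E\langle\alpha-\alpha',\beta'\rangle^2\le E|\alpha-\alpha'|^2$, since $\Sigma_{\beta'}\preceq I$. The difference in the lemma is the sum of these two inner products.
\end{proof}

Put $K=k!$. If $\sigma$ and $\tau$ are the permutations that rank the first and the second coordinates within a block, call $\tau\sigma^{-1}$ the \emph{pattern} of the block. For a given input to the reranking, let $c_j(\pi)$ be the number of blocks in stratum $j$ with pattern $\pi$.

\begin{lemma}\label{lem2}
For a fixed input, the law of the unordered output depends only on the counts $c_j$. For two inputs with counts $c_j$ and $c_j'$, these laws are at distance at most
\[
\frac12\Big(\frac{k^3K}{n}\Big)^{1/2}\sum_j|c_j-c_j'|_1 .
\]
\end{lemma}

\begin{proof}
The output pattern of an active block is its input pattern, and that of an inactive block is uniform. The unordered output in a block is determined by its output pattern and by the fresh order statistics, which are independent of all the patterns. This proves the first claim, and shows that it is enough to compare the laws of the counts of output patterns.

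Suppose the inputs differ in a single block, which has pattern $\pi$ in one and $\pi'$ in the other. Its stratum has $N\ge n/(2k^2)$ blocks. We may assume that the block is active, since otherwise there is no difference. Consider those other blocks of the stratum which are inactive and have output pattern in $\{\pi,\pi'\}$. Their number $J$ is binomial with parameters $N-1$ and $2/(kK)$. Condition on which blocks these are and on the output patterns of all the remaining blocks. The counts are then determined by the count of $\pi$. This is a constant plus a ${\rm Bin}(J,\frac12)$ variable, and the two constants differ by one. The distance between ${\rm Bin}(J,\frac12)$ and its unit shift is its largest atom, which is at most $(J+1)^{-1/2}$. Since $E(J+1)^{-1}\le kK/(2N)\le k^3K/n$, the two laws are within $(k^3K/n)^{1/2}$. In general, $\frac12\sum_j|c_j-c_j'|_1$ such changes lead from one set of counts to the other.
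\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $E_0$ denote expectation under conditional independence with the given margins.

\emph{Step 1: comparison with exactly uniform ranks.} Marton's inequality states that a law $P$ on $[0,1]^n$ can be coupled with $\lambda$ so that the expected number of unequal coordinates is at most $(n\KL(P\|\lambda)/2)^{1/2}$ (Marton, 1986; Boucheron, Lugosi \& Massart, 2013, Section~8.1). Using this coupling and new randomness, draw $U'\sim\lambda$ given $\tilde U$, and separately $V'\sim\lambda$ given $\tilde V$. Then
\begin{equation}\label{marton}
E\#\{i:\tilde U_i\ne U_i'\}\le n(\Delta/2)^{1/2},
\end{equation}
and the same holds for $V'$. These vectors are used only in the proof. Let $(U^*,V^*)$ be the result of reranking $(U',V')$ with the same active blocks and fresh variables. Under conditional independence, $U'$ and $V'$ are independent, and so $(U^*,V^*)$ consists of $2n$ independent uniform variables.

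Fix a stratum $j$ with $N$ blocks. For a permutation $\rho$, let $\alpha^\rho\in[-1,1]^N$ have, for each block, the coordinate $1\{\sigma=\rho\}-1/K$, where $\sigma$ ranks $\tilde U$ in that block. Define $\beta^\rho$, $\alpha'^\rho$ and $\beta'^\rho$ in the same way from $\tilde V$, $U'$ and $V'$. The pattern counts of $(\tilde U,\tilde V)$ are
\[
c_j(\pi)=N/K+\sum_\rho\langle\alpha^\rho,\beta^{\pi\rho}\rangle ,
\]
and the counts $c_j'$ of $(U',V')$ are given by the same formula with primes. Divergence does not increase under measurable maps, so under conditional independence Lemma~\ref{lem1} applies to each term. If $\Delta\le1$, then by (\ref{marton}) its bound is at most $6n(\Delta/2)^{1/2}+64n\Delta\le69n\Delta^{1/2}$. Therefore
\[
E_0|c_j-c_j'|_1\le K^2(69n)^{1/2}\Delta^{1/4}.
\]
Let $W$ be the smaller of $1$ and the bound in Lemma~\ref{lem2}. Under any joint law of the responses,
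\begin{equation}\label{cpl}
\big\|\law[\hat U,\hat V]-\law[U^*,V^*]\big\|\le EW .
\end{equation}
There are at most $k$ strata and $k\le K$, so
\begin{equation}\label{wbound}
E_0W\le\tfrac12\sqrt{69}\,(kK)^{5/2}\Delta^{1/4}\le5K^5\Delta^{1/4}.
\end{equation}
This also holds, trivially, if $\Delta>1$.

\emph{Step 2: part {\rm(a)}.} If $\tilde U$ had law $\lambda$, the patterns would be independent and uniform whatever the value of $\tilde V$, and $[\hat U,\hat V]$ would have the law of $[U,V]$. The same is true with the roles reversed, so Pinsker's inequality gives the first bound. For the second, put $\delta=D_1D_2/n$ and assume $\delta\le1$. If $\min(D_1,D_2)\le\delta^{1/3}$, the first bound suffices. Otherwise $D_1/n$ and $D_2/n$ are at most $\delta^{2/3}$, so $\Delta\le3\delta^{2/3}$, and the claim follows from (\ref{cpl}) and (\ref{wbound}).

\emph{Step 3: part {\rm(c)}.} Only the margins are involved here. By (\ref{marton}), the average of $E|U_i'-U_i|$ is at most $\varepsilon_1+\Delta^{1/2}$. In an active block, $U_i^*$ and $U_i'$ are order statistics of the same rank in two independent uniform samples of size $k$. Such an order statistic has variance at most $1/(4k)$. The expected fraction of indices outside active blocks is at most $1/k+k^2/n\le2/k$. Hence
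\begin{equation}\label{close}
\frac1n\sum_iE|U_i^*-U_i|\le\varepsilon_1+\Delta^{1/2}+k^{-1/2}+2/k\to0 .
\end{equation}
Moreover, $\hat U_i=U_i^*$ unless $\tilde U$ and $U'$ disagree somewhere in the block of $i$. The expected fraction of such indices is at most $k\Delta^{1/2}$, which tends to zero. The second coordinate is treated in the same way.

\emph{Step 4: part {\rm(b)}.} Conditional independence is the local alternative with $g_i=0$. Let $L$ bound the $L^2$ norms of the $g_i$. All the auxiliary variables are generated by the same kernels under the null and the alternative, so (\ref{lr}) is the likelihood ratio for everything constructed above, and $E_0\Lambda^2\le e^{L^2}$. By the Cauchy--Schwarz inequality and (\ref{wbound}), the right side of (\ref{cpl}) tends to zero under the alternative.

It remains to compare $(U^*,V^*)$ with $(U,V)$. Under the alternative, the probabilities that they fall in a set $A$ are, respectively,
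\[
E_0\big\{\Lambda(U,V)1_A(U^*,V^*)\big\}\qquad\mbox{and}\qquad E_0\big\{\Lambda(U^*,V^*)1_A(U^*,V^*)\big\}.
\]
So it suffices to show that
\begin{equation}\label{lrclose}
E_0|\Lambda(U,V)-\Lambda(U^*,V^*)|\to0 .
\end{equation}
Each $g_i$ integrates to zero in either argument. Let $g_i^r$ be its projection on the functions $\cos(\pi ju)\cos(\pi lv)$ with $1\le j,l\le r$, and let $\Lambda_r$ be the corresponding product (\ref{lr}). By orthogonality,
\[
E_0(\Lambda-\Lambda_r)^2=\prod_i\Big(1+\frac{\|g_i\|_2^2}{n}\Big)-\prod_i\Big(1+\frac{\|g_i^r\|_2^2}{n}\Big)\le e^{L^2}\max_i\|g_i-g_i^r\|_2^2 .
\]
By compactness this tends to zero as $r\to\infty$, uniformly in $n$. It is thus enough to prove (\ref{lrclose}) for $\Lambda_r$ with $r$ fixed. The $g_i^r$ are uniformly bounded, so under the null
\[
\log\Lambda_r(U,V)=n^{-1/2}\sum_ig_i^r(U_i,V_i)-\frac1{2n}\sum_i\|g_i^r\|_2^2+o_p(1),
\]
and likewise for $(U^*,V^*)$. The first sum consists of $r^2$ inner products of the form $\sum_iw_i\cos(\pi jU_i)\cos(\pi lV_i)$, with bounded constants $w_i$. Given the set of active blocks, $(U,U^*)$ is independent of $(V,V^*)$, and each of the four vectors has law $\lambda$. Lemma~\ref{lem1} with zero divergences, together with (\ref{close}), shows that replacing $(U,V)$ by $(U^*,V^*)$ changes each inner product by $o_p(n^{1/2})$. So the ratio of the two values of $\Lambda_r$ tends to one in probability. Both are bounded in $L^2$, and (\ref{lrclose}) follows.
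\end{proof}

Reranking is what makes the result hold for every test. For some common statistics it can be omitted. Let
\[
S(u,v)=n^{-1/2}\sum_i\big(1\{U_i\le u\}-u\big)\big(1\{V_i\le v\}-v\big),
\]
and let $\tilde S$ be the same process for $(\tilde U,\tilde V)$. Under conditional independence, Lemma~\ref{lem1} gives directly $E\iint(\tilde S-S)^2\le2\varepsilon_1+4\varepsilon_2+64\Delta$. This covers the covariance statistic $\iint S$ and the Hoeffding type statistic $\iint S^2$.

\subsection{Co-sufficient ranks}\label{sec-cosuff}

We now construct ranks satisfying A1--A3. Take known laws $Q_{0,i}$ and known features $\phi(x,y)\in\mathbb R^p$, and consider the working model
\[
Q_{\theta,i}(dy)\propto\exp\langle\theta,\phi(x_i,y)\rangle\,Q_{0,i}(dy),\qquad Q_\theta=Q_{\theta,1}\otimes\cdots\otimes Q_{\theta,n},
\]
for those $\theta$ at which the normalizing constants are finite. Fix a constant $c\ge1$. Round the sufficient statistic coordinatewise to
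\[
T=\Big\lfloor n^{c+2}\sum_{i=1}^n\phi(x_i,Y_i)\Big\rfloor\in\mathbb Z^p ,
\]
and define the \emph{co-sufficient ranks} by
\begin{equation}\label{cosuff}
\tilde U_i=R_1(\hat F_i,Y_i,\xi_i),\qquad\mbox{where}\qquad\hat F_i=Q_0(Y_i\in\cdot\mid T,Y_1,\ldots,Y_{i-1}).
\end{equation}
Define $\tilde V$ in the same way from a working model for $Z$ with at most $p$ features. The two models need not be related.

With no features and $Q_{0,i}=F_i$, formula (\ref{cosuff}) is the partial copula transform. In the Gaussian linear model with unit variance, and without rounding, the normal scores of the $\tilde U_i$ are the recursive residuals of Brown, Durbin and Evans (1975), taken in reverse order, together with at most $p$ pure noise terms. If both responses have the same regressors, the sum of products of their recursive residuals is the numerator of the partial correlation. In this sense (\ref{cosuff}) generalizes both methods.

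We state the conditions for $Y$. They are imposed on $Z$ as well, with $b$ in place of $a$.
\begin{description}
\item[B1:] $n^{-1}\sum_i\KL(F_i\|Q_{\theta,i})\le a^2$ for some $\theta$ with $|\theta|_1\le n^c$,
\item[B2:] every coordinate of every $\phi(x_i,Y_i)$ has mean absolute value at most $n^c$,
\item[B3:] the rank map is stable on a fixed set that contains all the $F_i$.
\end{description}

\begin{theorem}\label{th2}
Use co-sufficient ranks for both responses, and assume {\rm B1}.

{\rm(a)} We have $D_1\le na^2+n^{-2}$ and $D_2\le nb^2+n^{-2}$. If $a$ and $b$ are bounded, $\sqrt n\,ab\to0$, and $k$ grows slowly enough, then under conditional independence
\[
\big\|\law[\hat U,\hat V]-\law[U,V]\big\|\to0 ,
\]
whatever the value of $p$.

{\rm(b)} Assume in addition {\rm B2}, {\rm B3}, $a,b\to0$ and $p=o(n/\log n)$. Then {\rm A1--A3} hold. Hence, if $k\to\infty$ slowly enough, the same convergence holds under every local alternative, and so does conclusion {\rm(c)} of Theorem~\ref{th1}.

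In both parts the permitted growth of $k$ depends only on the sequences $a$ and $b$.
\end{theorem}

\begin{proof}
Let $P=F_1\otimes\cdots\otimes F_n$ and take $\theta$ as in B1. Write $P^t$, $Q_\theta^t$ and $Q_0^t$ for the laws conditioned on $T=t$. They are defined for all $t$ with $P(T=t)>0$, because $P\ll Q_\theta\ll Q_0$.

On the set $\{T=t\}$ the function $\langle\theta,\sum_i\phi(x_i,y_i)\rangle$ varies by at most $|\theta|_1n^{-c-2}\le n^{-2}$. Hence $\log(dQ_\theta^t/dQ_0^t)\le n^{-2}$, and the chain rule gives
\begin{equation}\label{dbound}
D:=\sum_tP(T=t)\KL(P^t\|Q_0^t)\le\KL(P\|Q_\theta)+n^{-2}\le na^2+n^{-2}.
\end{equation}
Under $Q_0^t$, the law of $Y_i$ given its predecessors is $\hat F_i$. So under $Q_0^t$, the rank $\tilde U_i$ is uniform given $(Y_j,\xi_j)_{j<i}$, and $\tilde U$ has law $\lambda$. It follows that under $P$ the conditional law of $\tilde U$ given $T=t$ has divergence at most $\KL(P^t\|Q_0^t)$ from $\lambda$. By convexity, $D_1\le D$. The same argument applies to $Z$. Thus $D_1D_2/n=na^2b^2+O(n^{-2})$, and (a) follows from Theorem~\ref{th1}(a).

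For (b), only A3 remains to be shown. An integer valued variable with mean absolute value at most $m$ has entropy at most $1+\log(1+2m)$, by comparison with the law proportional to $e^{-|j|/m}$. By B2, the entropy $H$ of $T$ is therefore $O(p\log n)=o(n)$. Let $F_i^T$ be the law of $Y_i$ under $P$ given $T,Y_1,\ldots,Y_{i-1}$. Since $P$ is a product and $\KL(P^t\|P)=-\log P(T=t)$, the chain rule gives
\[
\sum_iE\KL(F_i^T\|F_i)=H\qquad\mbox{and}\qquad\sum_iE\KL(F_i^T\|\hat F_i)=D .
\]
By the inequalities of Pinsker and Jensen,
\begin{equation}\label{tvcons}
\frac1n\sum_iE\big(\|F_i^T-F_i\|+\|F_i^T-\hat F_i\|\big)\le\Big(\frac H{2n}\Big)^{1/2}+\Big(\frac D{2n}\Big)^{1/2}\to0 .
\end{equation}
Given $T,Y_1,\ldots,Y_{i-1}$, the law $\hat F_i$ is fixed and $Y_i$ has law $F_i^T$. Replacing the latter by $F_i$ and using stability, we get
\begin{equation}\label{stab}
E|\tilde U_i-U_i|\le E\|F_i^T-F_i\|+E\,\omega\big(\|\hat F_i-F_i\|\big).
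\end{equation}
The function $\omega$ is bounded and tends to zero at the origin, so (\ref{tvcons}) implies $\varepsilon_1\to0$. Likewise $\varepsilon_2\to0$.
\end{proof}

The estimates $\hat F_i$ are not unusually accurate, since (\ref{tvcons}) still contains a term of order $(p\log n/n)^{1/2}$. The gain is that this term affects only A3, where no rate is needed.

\subsection{Applications}\label{sec-app}

One observation bounds all the approximation errors below. Suppose that $\log(dF_i/dQ_{0,i})$ equals $\langle\theta,\phi(x_i,\cdot)\rangle+e$ up to a constant, with $|e|\le r$. Then Hoeffding's lemma gives
\begin{equation}\label{hoef}
\KL(F_i\|Q_{\theta,i})=E_{F_i}e+\log E_{F_i}\exp(-e)\le r^2/2 .
\end{equation}

\emph{Generalized linear models.} Suppose both responses follow canonical models, such as logistic, Poisson, multinomial or multivariate Gaussian regression, with polynomially bounded natural parameters and feature moments. Then $a=b=0$. With stable rank maps and $o(n/\log n)$ parameters, every test has the level and local power that it has on the true ranks. No eigenvalue, leverage or sparsity condition is placed on the design. If only the model for $Y$ is correct, the first bound in Theorem~\ref{th1}(a) shows that the level is still accurate to within $1/n$.

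\emph{Kernel classes.} Let $X$ take values in any set carrying a positive semidefinite kernel bounded by one. Let $Y\in\{0,1\}$ have a log odds function of norm at most $B_1$ in the associated Hilbert space, where $1\le B_1\le n$. Use logistic regression on the leading $p=\lceil n/\log^2n\rceil$ unit eigenvectors of the Gram matrix. The remaining eigenvalues are at most $n/p$, so the vector of log odds is approximated with squared error at most $B_1^2n/p$, and $|\theta|_1\le n^2$. By (\ref{hoef}) we may take $a=B_1\log n/\sqrt n$. If $Z$ is of the same kind with bound $B_2$, all of Theorem~\ref{th2} applies as soon as $B_1B_2=o(\sqrt n/\log^2n)$.

\emph{Smooth index models.} Let $Y_i$ have density $f(y|\eta_i)$ with $\eta_i=\langle\vartheta,x_i\rangle$ and $\vartheta\in\mathbb R^p$, where $f$ is known and $\partial_\eta^2\log f$ is bounded. Probit regression and linear regression with Student errors are examples. Let $\hat\vartheta$ be fitted to separate data and regarded as fixed, with $|\hat\vartheta-\vartheta|_1\le n^c$, and put $\hat\eta_i=\langle\hat\vartheta,x_i\rangle$. Take $Q_{0,i}=f(\cdot|\hat\eta_i)$ and $\phi(x_i,y)=x_i\,\partial_\eta\log f(y|\hat\eta_i)$. By Taylor's theorem and (\ref{hoef}), B1 holds with
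\[
a^2=\frac Cn\sum_i(\hat\eta_i-\eta_i)^4 .
\]
The error of the preliminary fit is thus squared. Errors $o(n^{-1/8})$ in fourth mean for both responses suffice for (\ref{new}), in place of the usual $o(n^{-1/4})$.

\emph{H\"older classes.} Let $x_i\in[0,1]^d$. Call a conditional law $F(\cdot|x)$ \emph{$s$-smooth} if the functions $x\mapsto F(A|x)$, for measurable $A$, have uniformly bounded H\"older norm of order $s$. This means that their derivatives up to order $\lceil s\rceil-1$ are bounded, and that the highest ones are H\"older continuous with exponent $s+1-\lceil s\rceil$.

\begin{corollary}\label{cor}
Let $F_i=F(\cdot|x_i)$ and $G_i=G(\cdot|x_i)$, where $F$ is $s$-smooth and $G$ is $t$-smooth, with bounds not depending on $n$, and where $s,t>0$ and $s+t>d/2$. Suppose that for each response the conditional laws are dominated by a known probability measure, and lie in a fixed set which is compact in total variation and on which the rank map is stable. Then there are approximate ranks for which conclusions {\rm(b)} and {\rm(c)} of Theorem~\ref{th1} hold with $k=\lfloor\sqrt{\log n}\rfloor$, for every design. Their construction uses neither the H\"older bounds nor the compact sets.
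\end{corollary}

\begin{proof}
We treat $Y$, with dominating measure $\mu$ and compact set $\cN$. Put $\ell=\log n$. Take increasing finite partitions of the response space that generate its $\sigma$-field, the $n$th having at most $\ell$ cells, and ignore the $\mu$-null cells. With probability $1-1/\ell$ select the cell containing $Y_i$, and otherwise select a cell uniformly at random. Draw $Y_i'$ from $\mu$ conditioned on the selected cell. We apply (\ref{cosuff}) to the $Y_i'$.

The cell probabilities of $Y_i'$ are at least $\ell^{-2}$. Their logarithms, as functions of $x$, therefore have H\"older norm at most $\ell^C$ for large $n$. Here $C$ denotes constants not depending on $n$. Let $Q_{0,i}$ be the equal mixture of the conditioned versions of $\mu$. Divide $[0,1]^d$ into $\lfloor(n/\ell^4)^{1/d}\rfloor^d$ equal cubes. As features take all products of a cell indicator, a cube indicator and a monomial in $x$ of degree less than $s$. Then $p=O(n/\ell^3)$ and B2 holds. Taylor's theorem and (\ref{hoef}) give B1 for the $Y_i'$, with $c=2$ and $a=n^{-s/d}\ell^C$. Similarly $b=n^{-t/d}\ell^C$. By (\ref{dbound}), $\Delta$ is bounded by a negative power of $n$. Since $k!=n^{o(1)}$, it remains only to prove A3.

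For $Y\sim\nu$, let $\nu^{(n)}$ be the law of $Y'$. Martingale convergence gives $\|\nu^{(n)}-\nu\|\to0$ for each $\nu\in\cN$. The convergence is uniform on $\cN$, because $\cN$ is compact and $\nu\mapsto\nu^{(n)}$ is a contraction. Hence (\ref{tvcons}) for the $Y_i'$, and the argument for (\ref{stab}), show that the average of $E|\tilde U_i-R_1(F_i,Y_i',\xi_i)|$ tends to zero. We finish by showing that
\[
\sup_{\nu\in\cN}E|R_1(\nu,Y',\xi)-R_1(\nu,Y,\xi)|\to0,\qquad\mbox{where }Y\sim\nu .
\]
By compactness it is enough to consider a sequence $\nu_n\to\nu$ in $\cN$. The laws of $Y$ and $Y'$ then both tend to $\nu$ in total variation, so by stability we may replace $\nu_n$ by $\nu$ throughout. Now $R_1(\nu,y,\xi)$ can be approximated arbitrarily well, in mean under $\nu$, by a $[0,1]$-valued function that depends on $y$ only through its cell in one fixed partition. For large $n$, such a function takes the same value at $(Y,\xi)$ and $(Y',\xi)$ with probability at least $1-1/\ell$. This proves the claim.
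\end{proof}

No derivatives in $y$ or $z$ are assumed, and the dimensions of the responses do not enter the threshold. The condition $s+t>d/2$ is the one known for efficient estimation of a single expected conditional covariance (Robins, Tchetgen Tchetgen, Li \& van der Vaart, 2009; McClean et al., 2024). By comparison, the bound of Kim et al.\ (2022) for arbitrary statistics is at best of order $\sqrt n\,h^2$ for bins of diameter $h$. With $h$ of order at least $n^{-1/d}$, it vanishes only if $d<4$, however smooth the laws are.

\section{Sharpness of the conditions}\label{sec-sharp}

We ask whether some other transformation could weaken the product condition, or accommodate many more parameters. Consider binary responses with the usual rank map and a single stratum. Call a sequence of randomized maps from the data to $(\hat U,\hat V)$ a \emph{reduction} for a class of margins if conclusion (b) of Theorem~\ref{th1} holds for every sequence of margins in the class. The maps may use the two responses jointly. In a logistic model, $Q_{0,i}$ is the law of a fair coin.

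\begin{theorem}\label{th3}
There is no reduction for any of the following classes.
\begin{enumerate}
\item[\rm(i)] The margins satisfying {\rm B1} for any given logistic models, if $a,b\le1$ and $\limsup\sqrt n\,ab>0$.
\item[\rm(ii)] The margins satisfying {\rm B1} with $a=b=0$ for the logistic model whose regressors are the indicators of the first $p\le n$ observations, if $\limsup p/n>0$.
\item[\rm(iii)] The $s$-smooth and $t$-smooth margins with a given H\"older bound greater than one, on regular grids in $[0,1]^d$, if $s+t\le d/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard device of mixing over signs, as in Robins et al.\ (2009). Code the responses as $\pm1$. In each case, along a subsequence, there are a constant $\kappa>0$, a set $I$ of at least $\kappa n$ indices, and numbers $m_1,m_2\in(0,\frac12]$ with $m_1m_2=\kappa n^{-1/2}$, which have the following property. For every choice of signs $e_i$, the class contains the margins with
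\[
EY_i=m_1e_i1\{i\in I\}\qquad\mbox{and}\qquad EZ_i=m_2e_i1\{i\in I\}.
\]
In (i), take all indices, $m_1\le a/2$ and $m_2\le b/2$, and note that a coin with mean $m$ has divergence at most $m^2$ from a fair one. In (ii), take the first $p$ indices and $m_1=m_2$. In (iii), take all indices and place disjoint smooth bumps of width $n^{-1/d}$ at the grid points. Their heights can be anything up to small multiples of $n^{-s/d}$ and $n^{-t/d}$.

Average the corresponding conditionally independent laws over independent fair signs. The result is the law with independent pairs and probabilities $\frac14(1+\kappa n^{-1/2}yz1\{i\in I\})$. Its margins are fair and belong to the class. It is a local alternative, with $g_i(u,v)=\kappa\sign(u-\frac12)\sign(v-\frac12)$ for $i\in I$ and $g_i=0$ otherwise.

Suppose a reduction exists, and consider the event $\sum_i\sign(\hat U_i-\frac12)\sign(\hat V_i-\frac12)>0$. Under the conditionally independent laws its probability tends to $\frac12$ for every sequence of signs, hence uniformly in the signs. So it also tends to $\frac12$ under their average. Under the local alternative, however, the central limit theorem shows that the same event for the true ranks has probability at least $\Phi(\kappa^2)-o(1)$, where $\Phi$ is the standard normal distribution function. This is a contradiction.
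\end{proof}

\section{Remarks}\label{sec-rem}

Co-sufficient ranks combine the main advantages of the two classical methods. Like least squares residuals, they lose validity only through approximation error. Like true conditional ranks, they support every test of independence. Multivariate and discrete responses require nothing beyond the choice of a rank map.

The results are asymptotic, and we have made no numerical study. The factor $(k!)^5$ and the exponent $\frac16$ in Theorem~\ref{th1} are crude, and the bound is not useful at realistic sample sizes. The bound for the process $\tilde S$ in Section~\ref{sec-approx} does not contain this factor. The comparison of power in total variation covers local alternatives as defined in Section~\ref{sec-ranks}. It does not cover alternatives that oscillate ever faster as $n$ grows.

Three questions remain open. The first is computational. Outside special cases such as the Gaussian linear model, evaluating (\ref{cosuff}) is a high-dimensional counting or integration problem, and we do not know whether (\ref{new}) can be attained in polynomial time. The second is whether the logarithm in $p=o(n/\log n)$ can be removed. The third concerns models that are not exponential families. With preliminary errors of order $\sqrt{p/n}$, the argument for index models in Section~\ref{sec-app} reaches $p=o(n^{3/4})$, and we do not know whether curvature imposes such a limit on all methods.

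\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Barber, R. F., \& Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Annals of Statistics}, 50.

Bergsma, W. P. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.

Berrett, T. B., Wang, Y., Barber, R. F., \& Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. \emph{Journal of the Royal Statistical Society B}, 82.

Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration inequalities}. Oxford University Press.

Brown, R. L., Durbin, J., \& Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B}, 37.

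Cattaneo, M. D., Jansson, M., \& Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association}, 113.

Chakrabarti, A., \& Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM Journal on Computing}, 41.

Chen, D., Hore, R., \& Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

Chernozhukov, V., Galichon, A., Hallin, M., \& Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics}, 45.

\emph{Copula e-values for conditional independence, with error control on the causal skeleton} (2026). arXiv:2612.10837.

He, C., Gao, Y., Zhu, L., \& Huang, J. (2025). From conditional to unconditional independence: testing conditional independence via transport maps. arXiv:2504.09567.

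Huang, D., \& Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. \emph{Annals of Statistics}, 48.

Kim, I., Neykov, M., Balakrishnan, S., \& Wasserman, L. (2022). Local permutation tests for conditional independence. \emph{Annals of Statistics}, 50.

Klartag, B., \& Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. \emph{Proceedings of the 43rd ACM Symposium on Theory of Computing}.

Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80.

McClean, A., Balakrishnan, S., Kennedy, E. H., \& Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

O'Reilly, F. J., \& Quesenberry, C. P. (1973). The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. \emph{Annals of Statistics}, 1.

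Patra, R. K., Sen, B., \& Sz\'ekely, G. J. (2016). On a nonparametric notion of residual and its applications. \emph{Statistics and Probability Letters}, 109.

Petersen, L., \& Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. \emph{Journal of Machine Learning Research}, 22.

Portier, F., \& Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. \emph{Journal of Multivariate Analysis}, 166.

Robins, J., Tchetgen Tchetgen, E., Li, L., \& van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics}, 23.

Shah, R. D., \& Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48.

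Song, K. (2009). Testing conditional independence via Rosenblatt transforms. \emph{Annals of Statistics}, 37.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

\endgroup

\end{document}
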